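# LINEAR EQUILIBRIUM PROBLEMS AND CYCLIC ITERATIONS WITH GROWING POWERS: STRONG CONVERGENCE AND ITS FAILURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scheme which alternates an equilibrium step with Mann steps for growing powers of finitely many mappings, and we ask whether it converges strongly when all the data are linear. In general it does not. If the spectrum of a linear nonexpansive mapping $T$ contains an arc touching the unit circle at $1$ to some order $p>1$, then strong convergence fails for the equilibrium step given by the projection onto a suitable closed subspace. This applies to shifts and to constant parameters. On the other hand, if the mappings are linear, nonexpansive and angle-bounded, then the scheme converges strongly for bounded linear monotone equilibrium data and all admissible parameters, without compactness. For normal operators the exponent $p=1$ is therefore critical.

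*2020 Mathematics Subject Classification.* 47J26, 47H05, 47H09, 47A10, 47A12.

*Key words and phrases.* Generalized equilibrium problem, modified Mann iteration, strong convergence, alternating projections, numerical range.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$, a bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$, the generalized equilibrium problem asks for $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for its solution set. The standard assumptions are that $F$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second, and that $A$ is $\beta$-inverse-strongly monotone for some $\beta>0$:

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2 .$$

A mapping $T:C\to C$, with fixed point set $F(T)$, is an asymptotically $k$-strict pseudo-contraction if $0\le k<1$ and there are numbers $1\le k_n\to1$ with

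$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2 .$$

Nonexpansive mappings correspond to $k=0$ and $k_n\equiv1$.

Since this condition concerns the powers of $T$, iterative methods for the class use growing powers, following Schu [17]. Qin, Cho, Kang and Shang [15] treated $N$ mappings cyclically, and Liu [13] inserted an equilibrium step. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. Starting from $x_1\in C$, Liu's scheme defines $x_{n+1}\in C$ by

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)T_{i(n)}^{h(n)}x_n,\\[1mm] F(x_{n+1},y)+\langle Ay_n,y-x_{n+1}\rangle+\frac1{\lambda_n}\langle y-x_{n+1},x_{n+1}-y_n\rangle\ge0,\quad\forall y\in C.\end{cases}\tag{1.2}$$

**Theorem 1.1.** ([13]) *Let $F$ and $A$ satisfy the standard assumptions, and let $T_1,\dots,T_N$ be asymptotically $k$-strict pseudo-contractions with $\sum(k_n-1)<\infty$. Suppose that $\Gamma=\Omega\cap\bigcap_iF(T_i)\neq\emptyset$ and that, for some $\epsilon>0$,*

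$$k+\epsilon\le\alpha_n\le1-\epsilon,\qquad\epsilon\le\lambda_n\le2\beta-\epsilon.\tag{1.3}$$

*Then the sequence (1.2) converges weakly to a point of $\Gamma$. The convergence is strong if some $T_i$ is completely continuous or semi-compact.*

For nonlinear data, the examples of Genel and Lindenstrauss [8] and Hundal [10] explain why some compactness is assumed. For linear data one expects more. Cyclic products of orthogonal projections converge strongly by the von Neumann–Halperin theorem [9], and so do quasi-periodic products (Sakai [16]). Baillon, Bruck and Reich [2] proved strong convergence of the iterates of a linear averaged mapping. Recently, Bauschke and Gao [4] and Bartz, Bauschke and Gao [3] extended this to the Mann iteration of one linear nonexpansive mapping with variable parameters. The divergent products of projections found by Paszkiewicz, Kopecká and Müller [11, 12, 14] use a specially constructed order which is not quasi-periodic.

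This suggests the following question.

*Can compactness be removed from Theorem 1.1 when all the data are linear?*

The simplest case is

$$x_{n+1}=P_M\Big(\frac{x_n+T^nx_n}2\Big),\tag{1.4}$$

where $T$ is linear and nonexpansive and $P_M$ is the projection onto a closed subspace $M$. This sequence converges strongly if $T^n$ is replaced by $T$, and also if $P_M$ is deleted (Remark 3).

We show that (1.4) itself need not converge strongly. A subspace $M$ for which it fails exists whenever the spectrum of $T$ contains an arc touching the unit circle at $1$ to an order $p>1$ (Theorem 3.1). Conversely, for nonexpansive mappings whose numerical ranges approach $1$ only within an angle, the answer is affirmative, even with variable parameters and nonsymmetric bounded equilibrium data (Theorem 3.3).

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $a\lesssim b$ if $a$ is at most a constant times $b$, the constant depending only on the fixed data.

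A bounded linear mapping $T$ on $H$ is identified with its extension to the complexification $H_{\mathbb C}$. Its spectrum is $\sigma(T)$, and its numerical range is $W(T)=\{\langle T\xi,\xi\rangle:\xi\in H_{\mathbb C},\ \|\xi\|=1\}$.

We call a linear nonexpansive mapping $T$ *angle-bounded* if, for some $K\ge0$,

$$W(T)\subset D_K:=\{z\in\mathbb C:|z|\le1,\ |\operatorname{Im}z|\le K(1-\operatorname{Re}z)\}.$$

Self-adjoint nonexpansive mappings are angle-bounded, and so are finite products of orthogonal projections (see [1]).

For such $T$ put $q(x)=\langle x-Tx,x\rangle$. Testing the definition on $\xi=sx+\mathrm is^{-1}y$ and optimizing over $s>0$ gives $|\langle Tx,y\rangle-\langle Ty,x\rangle|\le2K\sqrt{q(x)q(y)}$. The Cauchy–Schwarz inequality for the symmetric part of $I-T$ then yields

$$|\langle x-Tx,y\rangle|\le(1+K)\sqrt{q(x)q(y)},\quad\forall x,y\in H.\tag{2.1}$$

**Lemma 2.1.** *If $S$ is linear and nonexpansive and $0\le\alpha\le1$, then $\|x-Sx\|^2\le2\langle x-Sx,x\rangle$ and*

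$$\|\alpha x+(1-\alpha)Sx\|^2\le\|x\|^2-2\alpha(1-\alpha)\langle x-Sx,x\rangle .$$

*Proof.* The first inequality restates $\|Sx\|\le\|x\|$. The second follows from it on expanding $\|x-(1-\alpha)(x-Sx)\|^2$. □

**Lemma 2.2.** ([6]) *If $T$ is bounded and linear and $f$ is a rational function with no poles in $\overline{W(T)}$, then $\|f(T)\|\le(1+\sqrt2)\sup_{W(T)}|f|$.*

Let $\Sigma(T)$ be the right essential spectrum of $T$. Thus $\mu\in\Sigma(T)$ if and only if $\|(T^*-\bar\mu)\xi_s\|\to0$ for some orthonormal sequence $\{\xi_s\}\subset H_{\mathbb C}$.

**Lemma 2.3.** ([5, Chapter XI]) *The set $\Sigma(T)$ is closed. It contains every boundary point of $\sigma(T)$ which is not isolated in $\sigma(T)$.*

**Lemma 2.4.** *Let $T$ be linear and nonexpansive, $\mu\in\Sigma(T)$ and $\eta>0$, and let $Y\subset H$ be a finite-dimensional subspace. There are orthonormal vectors $f,f'\in Y^\perp$ such that $Z(x)=\langle x,f\rangle+\mathrm i\langle x,f'\rangle$ satisfies*

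$$|Z(T^nx)-\mu^nZ(x)|\le n\eta\|x\|,\quad\forall x\in H,\ n\ge1.$$

*Proof.* The span of $\dim Y+2$ sufficiently late vectors $\xi_s$ is a subspace on which $T^*-\bar\mu$ has norm at most $\eta/2$. It contains a two-dimensional complex subspace orthogonal to $Y$. On that subspace the complex quadratic form $\langle\xi,\bar\xi\rangle$ has a zero $\xi=f-\mathrm if'$ of norm $\sqrt2$.

Since $\langle\xi,\bar\xi\rangle=\|f\|^2-\|f'\|^2-2\mathrm i\langle f,f'\rangle$, the vectors $f,f'$ are orthonormal. Since $Z(x)=\langle x,\xi\rangle$, the estimate holds for $n=1$. The general case follows by telescoping. □

The next lemma compares the powers of an angle-bounded mapping with the $K$-functional

$$\nu_t(x)=\inf_{v\in H}\big(\|x-v\|^2+t\,q(v)\big)^{1/2},\qquad t\ge1 .$$

Each $\nu_t$ is a seminorm, and

$$\nu_t(x)\le\|x\|,\qquad\nu_t\le\nu_s\le\sqrt{s/t}\,\nu_t\quad(t\le s).\tag{2.2}$$

Part (2) and its absorption argument are in the spirit of the strong converse inequalities of [7].

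**Lemma 2.5.** *Let $T$ be angle-bounded. With constants depending only on $K$, for all integers $j\ge1$ and all $x,y\in H$,*

(1) $|\langle x-T^jx,y\rangle|\lesssim\nu_j(x)\nu_j(y)$;

(2) $\nu_j(x)^2\lesssim\langle x-T^jx,x\rangle+\|x-Tx\|^2$.

*Proof.* Consider the following functions of $z$:

$$b=j(1-z),\quad g=\frac b{1+b},\quad a=\frac1j\sum_{s=0}^{j-1}z^s,\quad\rho=\frac{1-a}g,\quad\varphi=a+1-z^j-\rho .$$

Here $\rho$ and $\varphi$ are polynomials. For $|z|\le1$ we have $\operatorname{Re}b\ge0$, $|g|\le\min(1,|b|)$ and $|1-a|\le\min(2,|b|)$. Hence $|\rho|\le3$ and $|\varphi|\le6$. From $1-z^j=ba$ we get

$$ga=(1-g)(1-z^j),\qquad1-z^j=g+g^2\varphi.\tag{2.3}$$

Put $G=g(T)$ and $v=x-Gx$. Then $Gx=j(I-T)v$, so

$$\langle Gx,x\rangle=\|Gx\|^2+jq(v)\ge\nu_j(x)^2.\tag{2.4}$$

For any $v'\in H$ we have $\langle Gx,y\rangle=\langle Gx,y-v'\rangle+j\langle v-Tv,v'\rangle$. By (2.1) and (2.4),

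$$|\langle Gx,y\rangle|\le(1+K)\langle Gx,x\rangle^{1/2}\nu_j(y).$$

Taking $y=x$ and substituting back, we obtain

$$|\langle Gx,y\rangle|\lesssim\nu_j(x)\nu_j(y),\qquad\|Gx\|+\|G^*x\|\lesssim\nu_j(x).\tag{2.5}$$

By (2.3), $\langle x-T^jx,y\rangle=\langle Gx,y\rangle+\langle\varphi(T)Gx,G^*y\rangle$. Lemma 2.2 and (2.5) now give (1).

The same identity with $y=x$, together with (2.4) and (2.5), gives

$$\nu_j(x)^2\lesssim\langle x-T^jx,x\rangle+\|Gx\|^2 .$$

By Lemma 2.1, it remains to prove that

$$\|Gx\|\lesssim\|x-T^jx\|+\|x-Tx\|.\tag{2.6}$$

Let $\psi(z)=z^j(1+z)/2$ and $K'=1+K$. Take $z\in D_K$ and an integer $d\ge1$. If $|1-z|\le1/K'$, then $|z|^2\le1-|1-z|/K'$, so

$$|g\psi^d|\le|b|e^{-d|b|/(2K')}\le2K'/d .$$

Otherwise $|g\psi^d|\le|(1+z)/2|^d\le(1-1/(4K'^2))^{d/2}$. By Lemma 2.2 we can therefore fix $d$, depending only on $K$, with $\|(\rho g\psi^d)(T)\|\le1/2$.

Since $1=a+\rho g$, (2.3) gives

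$$g=g(1-\psi^d)+\psi^d(1-g)(1-z^j)+(\rho g\psi^d)g .$$

Evaluate at $T$, apply to $x$, and absorb the last term. As $\|x-\psi(T)^dx\|\le d(\|x-T^jx\|+\|x-Tx\|)$, we obtain (2.6). □

## 3. Main results

From now on $C=H$, and the $T_i$ are linear and nonexpansive. By *linear equilibrium data* we mean that $A$ is linear and $\beta$-inverse-strongly monotone, and that $F(x,y)=\langle Bx,y-x\rangle$ with $B$ bounded, linear and monotone. Then $\Omega=\ker(A+B)$, and the second line of (1.2) reads

$$x_{n+1}+\lambda_nBx_{n+1}=y_n-\lambda_nAy_n.\tag{3.1}$$

Parameters satisfying (1.3) with $k=0$ are called *admissible*.

For $N=1$, $B=0$ and $A=I-P_M$ we have $\beta=1$, and the scheme becomes

$$y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nP_My_n.\tag{3.2}$$

The choice $\alpha_n\equiv1/2$, $\lambda_n\equiv1$ gives (1.4).

**Theorem 3.1.** *Let $T:H\to H$ be linear and nonexpansive. Suppose that there are $p>1$ and $c>0$ such that, for every sufficiently small $\theta>0$,*

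$$re^{\mathrm i\theta}\in\sigma(T)\quad\text{for some }r\ge1-c\theta^p.\tag{3.3}$$

*Let $\epsilon,\delta\in(0,1/2)$. Then there are a closed subspace $M$ and a unit vector $x_1\in M$ such that, for all $\{\alpha_n\}\subset[\epsilon,1-\epsilon]$ and $\{\lambda_n\}\subset[\epsilon,2-\epsilon]$, the sequence (3.2) satisfies*

$$\liminf_{n\to\infty}\|x_n-z\|\ge1-\delta,\quad\forall z\in H.$$

*In particular, $\{x_n\}$ converges weakly but has no strongly convergent subsequence.*

As in [10, 11, 12, 14], the iterates will be led in small steps along quarter circles joining orthonormal vectors. The difficulty here is that there is only one subspace and the order of operations is prescribed. Each small step is forced by one linear equation in the definition of $M$, which takes effect when $n\approx2^k$. That equation must not obstruct the later steps. We arrange this by coupling it to spectral points $\mu$ for which $\mu^n$ later returns close to $1$.

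*Proof.* Let $\kappa$ be a large integer. Below, $k$ runs over the integers greater than $\kappa^3$. The symbol $o(1)$ denotes a quantity which tends to $0$ as $\kappa\to\infty$, uniformly in $\{\alpha_n\}$ and $\{\lambda_n\}$. Put

$$m_k=\lceil27k^{2/3}\rceil,\qquad w_k=2^{-3m_k},\qquad\eta_k=2^{-k/2}k^{2/3}.$$

Since $p>1$ and $m_k/k\to0$, we may assume that for all $k$

$$3m_k\le k,\qquad c\,2^{(1-k)p}\,2^{k+m_k}\le w_k^2.\tag{3.4}$$

**Step 1. Spectral points.** For small $\theta>0$, let $r(\theta)$ be the largest $r$ in (3.3). Then $r(\theta)e^{\mathrm i\theta}$ is a boundary point of $\sigma(T)$. There are at most countably many isolated points of $\sigma(T)$. By Lemma 2.3, $r(\theta)e^{\mathrm i\theta}\in\Sigma(T)$ for all but countably many small $\theta$, and so $1\in\Sigma(T)$.

Divide the integers in $[2^{k+3},2^{k+m_k})$ into consecutive blocks $\Delta_{k,j}$, $1\le j\le J_k$, of length $2^kw_k$. Then $J_k\le2^{4m_k}$.

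Let $n'$ be the first element of $\Delta_{k,j}$. As $\theta$ runs over $[2^{-k},2^{1-k}]$, the number $n'\theta$ runs over an interval of length at least $8$. Hence $n'\theta\in[w_k,2w_k]+2\pi\mathbb Z$ for a whole interval of such $\theta$. Choose one of them for which

$$\mu_{k,j}=r(\theta)e^{\mathrm i\theta}\in\Sigma(T).$$

For $2^k\le n<2^{k+1}$ we have $n\theta\in[1,4]$. Therefore

$$|1-\mu_{k,j}^n|\ge\tfrac13\qquad(2^k\le n<2^{k+1}).\tag{3.5}$$

For $n\in\Delta_{k,j}$ we have $n\theta\in[w_k,4w_k]+2\pi\mathbb Z$, and $1-r(\theta)^n\le w_k^2$ by (3.4). Therefore

$$0\le1-\operatorname{Re}\mu_{k,j}^n\le9w_k^2,\qquad\tfrac12w_k\le\operatorname{Im}\mu_{k,j}^n\le4w_k\qquad(n\in\Delta_{k,j}).\tag{3.6}$$

Apply Lemma 2.4 successively to the points $\mu_{k,j}$ and, infinitely often, to the point $1$. This gives an orthonormal system consisting of vectors $f_{k,j}$, $f'_{k,j}$ and $u_s$ $(s\ge\kappa)$ with the following properties. The functionals $Z_{k,j}(x)=\langle x,f_{k,j}\rangle+\mathrm i\langle x,f'_{k,j}\rangle$ satisfy

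$$|Z_{k,j}(x-T^nx)-(1-\mu_{k,j}^n)Z_{k,j}(x)|\le2^{-8k}\|x\|\qquad(n\le2^{k+m_k}),\tag{3.7}$$

and

$$\sum_{n<2^{(s+1)^3+1}}\|u_s-T^{*n}u_s\|\le2^{-s}.\tag{3.8}$$

**Step 2. The subspace and the initial point.** For integers $s\ge\kappa$ and $0\le t\le1$, let

$$\gamma(s+t)=\cos(\pi t/2)\,u_s+\sin(\pi t/2)\,u_{s+1}.$$

This is a $2$-Lipschitz curve on the unit sphere. Its values at points at least $2$ apart are orthogonal. Put

$$e_l=\gamma\big(\max(\kappa,l^{1/3})\big)\quad(l\ge0),\qquad d_k=e_k-e_{k-1},\qquad a_{l,k}=\eta_k\langle e_l,d_k\rangle .$$

We have $\|e_l-e_k\|\le2|l-k|k^{-2/3}$ and $\langle e_k,d_k\rangle=\|d_k\|^2/2$. Consequently

$$|a_{l,k}|\le2^{1-k/2},\qquad|a_{l,k}|\le4(1+|l-k|)k^{-2/3}2^{-k/2}.\tag{3.9}$$

Since $(k^{1/3}+2)^3\le k+26k^{2/3}\le k+m_k-1$, we also have

$$a_{l,k}=0\qquad(l\ge k+m_k-1).\tag{3.10}$$

Let $g_k=J_k^{-1/2}\sum_jf_{k,j}$ and define

$$M=\{x\in H:\ \langle x,f'_{k,j}\rangle=0\ \text{ and }\ \langle x,g_k-\eta_kd_k\rangle=0\ \text{ for all }k,j\}.$$

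With $Q=I-P_M$, every $x\in H$ satisfies

$$|\langle x,f'_{k,j}\rangle|\le\|Qx\|,\qquad|\langle x,g_k-\eta_kd_k\rangle|\le2\|Qx\|.\tag{3.11}$$

The vector $z_1=e_0+\sum_ka_{0,k}g_k$ belongs to $M$, and $\|z_1\|\ge1$. We take $x_1=z_1/\|z_1\|$.

**Step 3. Test vectors.** Fix parameters as in the statement. Put $R_n=x_n-T^nx_n$ and $\omega_n=\|R_n\|+\|Qx_n\|$. By Lemma 2.1,

$$\|x_{n+1}\|^2\le\|x_n\|^2-\alpha_n(1-\alpha_n)\|R_n\|^2-\lambda_n(2-\lambda_n)\|Qy_n\|^2 .$$

Moreover, $Qx_1=0$ and $\|Qx_{n+1}\|\le\|Qy_n\|$. Hence

$$\|x_n\|\le1,\qquad\sum_n\omega_n^2\le2\epsilon^{-2}.\tag{3.12}$$

For $l\ge0$, let $n_l$ minimize $\omega_n$ over $2^l\le n<2^{l+1}$. Then

$$\sum_l2^l\omega_{n_l}^2\le2\epsilon^{-2}.\tag{3.13}$$

Put $l(n)=l$ for $n_l\le n<n_{l+1}$, so that $2^{l(n)}\le n<2^{l(n)+2}$. Define

$$v_{k,n}=\begin{cases}a_{l(n),k}\,g_k,&n<2^{k+3},\\ a_{l(n),k}\,J_k^{1/2}f_{k,j},&n\in\Delta_{k,j},\\0,&n\ge2^{k+m_k},\end{cases}\qquad v_n=\sum_kv_{k,n},\qquad z_n=e_{l(n)}+v_n .$$

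For $n=1$ this agrees with Step 2. In all three cases $\langle v_{k,n},g_k\rangle=a_{l(n),k}$, the last case by (3.10). Thus $z_n\in M$.

By (3.9),

$$\|v_{k,n}\|\le2^{1-k/2+2m_k}.\tag{3.14}$$

This bound is summable in $k$, and $v_{k,n}=0$ for large $n$. So $v_n\to0$, and

$$z_n\rightharpoonup0,\qquad\|z_n\|\to1.\tag{3.15}$$

For fixed $k$, the sequence $\{v_{k,n}\}_n$ changes value at most $k+m_k+J_k+1\le2^{5m_k}$ times. Hence

$$\sum_n\|v_{n+1}-v_n\|\le\sum_k2^{2-k/2+7m_k}=o(1).$$

As $z_n\in M$, we have $\langle x_{n+1},z_n\rangle=\langle y_n,z_n\rangle$. Therefore

$$\langle x_{n+1},z_{n+1}\rangle-\langle x_n,z_n\rangle=\langle x_{n+1},z_{n+1}-z_n\rangle-(1-\alpha_n)\langle R_n,z_n\rangle .$$

Summing, we obtain

$$\sup_n|\langle x_n,z_n\rangle-\langle x_1,z_1\rangle|\le o(1)+\sum_k|\langle x_{n_k},d_k\rangle|+\sum_n|\langle R_n,z_n\rangle|.\tag{3.16}$$

We show that both sums are $o(1)$.

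**Step 4. The first sum.** Let $n=n_k$. By (3.5), (3.7) and Bessel's inequality,

$$|\langle x_n,g_k\rangle|\le\Big(\sum_j|Z_{k,j}(x_n)|^2\Big)^{1/2}\le3\|R_n\|+3J_k^{1/2}2^{-8k}.$$

Since $J_k^{1/2}\le2^k$, (3.11) gives $\eta_k|\langle x_{n_k},d_k\rangle|\le3\omega_{n_k}+3\cdot2^{-7k}$. By (3.13),

$$\sum_k|\langle x_{n_k},d_k\rangle|\le3\sum_kk^{-2/3}2^{k/2}\omega_{n_k}+o(1)\le\frac{3\sqrt2}{\epsilon}\Big(\sum_kk^{-4/3}\Big)^{1/2}+o(1)=o(1).$$

**Step 5. The second sum.** Write $z_n=e_{l(n)}+v'_n+v''_n$, where $v'_n$ collects the terms $v_{k,n}$ with $n<2^{k+3}$.

The vector $u_s$ occurs in $e_{l(n)}$ only if $n<2^{(s+1)^3+1}$. So (3.8) gives

$$\sum_n|\langle R_n,e_{l(n)}\rangle|\le\sum_{s\ge\kappa}2^{-s}=o(1).$$

The $g_k$ are orthonormal, so (3.9) gives

$$\sum_n\|v'_n\|^2\le\sum_k\sum_{l=0}^{k+2}2^{l+2}a_{l,k}^2\lesssim\sum_kk^{-4/3}=o(1).$$

By (3.12) and the Cauchy–Schwarz inequality, $\sum_n|\langle R_n,v'_n\rangle|=o(1)$.

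Finally, let $n\in\Delta_{k,j}$, and abbreviate $Z=Z_{k,j}$ and $\mu=\mu_{k,j}$. By (3.6), (3.7) and (3.11),

$$|Z(x_n)|\le\frac2{w_k}\big(\|R_n\|+2^{-8k}\big),\qquad|\operatorname{Im}Z(x_n)|\le\|Qx_n\|.$$

Taking real parts in (3.7) and using (3.6) again, we gain a factor $w_k$:

$$\begin{aligned}|\langle R_n,f_{k,j}\rangle|&\le(1-\operatorname{Re}\mu^n)|Z(x_n)|+|\operatorname{Im}\mu^n|\,|\operatorname{Im}Z(x_n)|+2^{-8k}\\&\le18w_k\omega_n+2^{1-8k}.\end{aligned}$$

For fixed $k$, the blocks $\Delta_{k,j}$ together contain fewer than $2^{k+m_k}$ integers. By (3.12) and (3.14),

$$\begin{aligned}\sum_n|\langle R_n,v''_n\rangle|&\lesssim\sum_k2^{-k/2+2m_k}\big(\epsilon^{-1}w_k2^{(k+m_k)/2}+2^{m_k-7k}\big)\\&\le\sum_k\big(\epsilon^{-1}2^{-m_k/2}+2^{-k}\big)=o(1).\end{aligned}$$

**Step 6. Conclusion.** Choose $\kappa$ so large that the right side of (3.16) is at most $\delta$ for all parameters under consideration. Since $\langle x_1,z_1\rangle=\|z_1\|\ge1$, we have $\langle x_n,z_n\rangle\ge1-\delta$ for every $n$. By (3.15), every $z\in H$ satisfies

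$$\liminf_n\|x_n-z\|\ge\liminf_n\langle x_n-z,z_n\rangle\ge1-\delta .$$

Weak convergence follows from Theorem 1.1. □

**Remark 1.** Condition (3.3) holds whenever $\sigma(T)$ contains an arc of the unit circle through $1$. It therefore holds for the bilateral shift and for every linear isometry which is not surjective.

**Remark 2.** After Step 1, the proof uses only nonexpansiveness and (3.5)–(3.8). We may thus take $|\mu_{k,j}|=1$ and define $T$ to be the identity on the $u_s$ and the rotation through $\arg\mu_{k,j}$ on $\operatorname{span}\{f_{k,j},f'_{k,j}\}$. Since $\sum_kJ_k2^{-k}<\infty$, the sequence (1.4) can fail to converge strongly even when $T$ is orthogonal and $I-T$ is of trace class.

The failure also occurs in the scheme of [15], which has no equilibrium step.

**Corollary 3.2.** *Let $T$, $\epsilon$, $M$ and $x_1$ be as in Theorem 3.1. Take $N=2$, $T_1=T$ and $T_2=P_M$. For every $\{\alpha_n\}\subset[\epsilon,1-\epsilon]$, the sequence*

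$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i(n)}^{h(n)}x_n$$

*does not converge strongly.*

*Proof.* Since $P_M^n=P_M$, the subsequence $\{x_{2n-1}\}$ satisfies (3.2) with $\alpha_{2n-1}$ in place of $\alpha_n$ and with $\lambda_n=1-\alpha_{2n}$. □

We turn to the positive result. Its proof compares the sequence with its own translates, an idea from [2], and averages over the length of the translation.

**Theorem 3.3.** *Let $T_1,\dots,T_N:H\to H$ be linear, nonexpansive and angle-bounded. For all linear equilibrium data, all admissible parameters and every $x_1\in H$, the sequence (1.2) converges strongly to $P_\Gamma x_1$.*

*Proof.* **Step 1. Summability.** Put $R_n=x_n-T_{i(n)}^{h(n)}x_n$. Taking squared norms in (3.1) and using Lemma 2.1, we get

$$\begin{aligned}\|x_n\|^2-\|x_{n+1}\|^2\ge{}&2\alpha_n(1-\alpha_n)\langle R_n,x_n\rangle+\lambda_n\Big(2-\frac{\lambda_n}\beta\Big)\langle Ay_n,y_n\rangle\\&+2\lambda_n\langle Bx_{n+1},x_{n+1}\rangle+\lambda_n^2\|Bx_{n+1}\|^2 .\end{aligned}$$

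Thus $\langle R_n,x_n\rangle$, $\langle Ay_n,y_n\rangle$, $\langle Bx_n,x_n\rangle$ and $\|Bx_n\|^2$ are summable. It follows that $\|R_n\|$, $\|Ay_n\|$, $\|y_n-x_n\|$ and $\|x_{n+1}-x_n\|$ are square summable. So is $\|x_n-T_{i(n)}x_n\|$, because

$$\|x_n-T_{i(n)}x_n\|\le\|x_n-T_{i(n)}^{h(n)+1}x_n\|+\|R_n\|\le\|R_{n+N}\|+2\|x_{n+N}-x_n\|+\|R_n\|.\tag{3.17}$$

In particular, $(A+B)x_n\to0$ and $x_n-T_ix_n\to0$ for each $i$. Hence all weak cluster points of $\{x_n\}$ lie in the closed subspace $\Gamma$.

Each step of the scheme is a linear nonexpansive mapping which fixes $\Gamma$ pointwise, and therefore leaves $\Gamma^\perp$ invariant. Subtracting $P_\Gamma x_1$, we may assume that $x_1\perp\Gamma$. Then $x_n\rightharpoonup0$, and we must show that $\ell=\lim\|x_n\|$ is zero.

**Step 2. A family of seminorms.** Put $L=A+B$, and let $\nu_{i,t}$ be the seminorm $\nu_t$ associated with $T_i$. For $t\ge1$ define

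$$|y|_t^2=\|A^*y\|^2+\|B^*y\|^2+\langle Ly,y\rangle+\sum_{i=1}^N\nu_{i,t}(y)^2 .$$

By (2.2),

$$|y|_t\lesssim\|y\|,\qquad|y|_t\le|y|_s\le\sqrt{s/t}\,|y|_t\quad(t\le s).\tag{3.18}$$

Let $t_1=1$ and $t_{n+1}=t_n+\lambda_n$. For $t\in[t_n,t_{n+1}]$, the numbers $t$, $n$ and $h(n)$ are comparable. We claim that

$$\sum_n|x_n|_{t_n}^2<\infty.\tag{3.19}$$

A bounded linear monotone mapping $S$ satisfies $\|(S+S^*)y\|^2\le4\|S\|\langle Sy,y\rangle$. Hence $\|S^*y\|^2\lesssim\|Sy\|^2+\langle Sy,y\rangle$. Together with Step 1, this deals with the first three terms of $|x_n|_{t_n}^2$.

For the remaining terms, choose $n'\in[n,n+N)$ with $i(n')=i$. By (2.2) and Lemma 2.5(2),

$$\nu_{i,t_n}(x_n)^2\lesssim\|x_n-x_{n'}\|^2+\langle R_{n'},x_{n'}\rangle+\|x_{n'}-T_ix_{n'}\|^2 .$$

The right side is summable in $n$, which proves (3.19).

**Step 3. Interpolation.** Let $X:[1,\infty)\to H$ be affine on each $[t_n,t_{n+1}]$, with $X(t_n)=x_n$. For $t_n\le t<t_{n+1}$ put

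$$E(t)=|x_n|_{t_n}^2+\|x_{n+1}-x_n\|^2+\|y_n-x_n\|^2 .$$

Then $E$ is integrable. By (3.1), on $(t_n,t_{n+1})$ we have $X'=-LX+V$, where

$$V(t)=B(X(t)-x_{n+1})+A(X(t)-y_n)-\frac{1-\alpha_n}{\lambda_n}R_n .$$

Lemma 2.5(1) and (3.18) give

$$|X(t)|_t\lesssim\sqrt{E(t)},\qquad|\langle V(t),y\rangle|\lesssim\sqrt{E(t)}\,|y|_t.\tag{3.20}$$

For $\tau>0$ and almost every $t$,

$$\frac d{dt}\langle X(t),X(t+\tau)\rangle=-\langle(L+L^*)X(t),X(t+\tau)\rangle+\langle V(t),X(t+\tau)\rangle+\langle X(t),V(t+\tau)\rangle .$$

Only the symmetric part of $L$ appears in the first term, so the Cauchy–Schwarz inequality applies to it. By (3.18) and (3.20), the derivative is bounded in modulus by a constant times $\sqrt{(1+\tau/t)E(t)E(t+\tau)}$.

Since $x_{n+1}-x_n\to0$, we have $\langle X(t),X(t+\tau)\rangle\to\ell^2$ as $t\to\infty$. Therefore, uniformly in $\tau$,

$$\ell^2\lesssim|\langle x_1,X(1+\tau)\rangle|+\int_1^\infty\sqrt{(1+\tau/t)E(t)E(t+\tau)}\,dt.\tag{3.21}$$

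**Step 4. Averaging.** Let $s>1$, and average (3.21) over $\tau\in[s,2s]$. The first term tends to $0$ as $s\to\infty$, because $X(t)\rightharpoonup0$. The part of the integral with $t\ge s$ is at most $\sqrt3\int_s^\infty E$, which also tends to $0$. The average of the remaining part is at most

$$\sqrt{3s}\int_1^s\sqrt{\frac{E(t)}t}\,dt\;\Big(\frac1s\int_s^{3s}E\Big)^{1/2}\lesssim\Big(\log s\int_s^{3s}E\Big)^{1/2}.$$

Take $s=3^j$. Since $\sum_j\int_{3^j}^{3^{j+1}}E<\infty$, we have $\liminf_j\,j\int_{3^j}^{3^{j+1}}E=0$. Hence $\ell=0$. □

**Remark 3.** Both the growing powers and the projection are needed for the failure of (1.4).

If $T^n$ is replaced by $T$, one iterates a single linear averaged mapping, and [2] gives strong convergence.

If $P_M$ is deleted, all steps commute with $T$. The estimate (3.17) does not use angle-boundedness, so $x_n\to0$ whenever $x_1$ lies in the range of $I-T$. This range is dense in $F(T)^\perp$. Hence $x_n\to P_{F(T)}x_1$ for every $x_1$.

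Combining the two theorems determines the critical order of contact for normal operators.

**Corollary 3.4.** *Let $H=\ell^2$, $c>0$ and $p\ge1$, and put*

$$S_{p,c}=\{re^{\mathrm i\theta}:|\theta|\le\pi,\ 0\le r\le1-c|\theta|^p\}.$$

*The following are equivalent.*

(1) *The sequence (1.2) converges strongly for every finite family of normal operators with spectra in $S_{p,c}$, all linear equilibrium data, all admissible parameters and every $x_1$.*

(2) *The sequence (1.4) converges strongly for every normal operator $T$ with spectrum in $S_{p,c}$, every closed subspace $M$ and every $x_1$.*

(3) $p=1$.

*Proof.* Clearly (1) implies (2).

Suppose that $p>1$. Take a dense sequence $\{\theta_j\}$ in a small interval $(0,\theta_0)$. Let $T$ be the direct sum of the plane rotations through $\theta_j$, each multiplied by $1-c\theta_j^p$. Then $T$ is normal, $\sigma(T)\subset S_{p,c}$, and (3.3) holds. By Theorem 3.1, (2) fails. So (2) implies (3).

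If $p=1$, every $z=re^{\mathrm i\theta}\in S_{1,c}$ satisfies $|\operatorname{Im}z|\le|\theta|\le(1-\operatorname{Re}z)/c$. By the spectral theorem, a normal operator with spectrum in $S_{1,c}$ is nonexpansive and has numerical range in the convex set $D_{1/c}$. Theorem 3.3 gives (1). □

**Remark 4.** The two theorems do not classify all linear nonexpansive mappings. For example, they do not decide the general case of a spectrum which approaches $1$ tangentially only along a sparse sequence.
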